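# Truth Learning by Majority Rule in Sparse Networks: Contagious Sets and Girth log log n

Claude

*Autonomous unpublished manuscript*

## Abstract

The $n$ agents of a network guess a binary ground truth one at a time. Each takes the majority of its earlier neighbors' guesses and a private signal that is correct with probability $q>1/2$. Lu, Chong, Lu and Gao asked which sparse graphs can be ordered so that almost all such agents are correct.

We answer this question for graphs with few short cycles, assuming that ties are broken by a fair coin, or by the private signal with $q>2/3$. Suppose the degrees are uniformly integrable and all cycles of length $O(\log\log n)$ can be destroyed by deleting $o(n)$ vertices. Then a good ordering exists if and only if two-neighbor bootstrap percolation has a contagious set of size $o(n)$. Preferential attachment graphs with at least two edges per vertex have a good ordering, and random regular graphs of fixed degree do not.

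For bounded degree and girth at least $C\log\log n$, every ordering that gives all but $o(n)$ agents two earlier neighbors succeeds. This girth is optimal up to a constant factor. For every $q$ we construct bounded-degree graphs of girth at least $c\log\log n$, with such an ordering, on which almost everyone is wrong with constant probability.

Finally, on any graph of maximum degree four, with ties broken by the signal and $q>2/3$, an agent's error probability decays exponentially in the least number of wrong signals that can mislead it.

## 1 Introduction

Consider clinics deciding whether an outbreak has begun. Each has one unreliable test result and hears the announcements of a few partner clinics, but cannot see their records. A clinic that knows nothing about the wider network can still count the announcements, add its own result, and follow the majority.

This is an instance of sequential learning, whose best known failure is herding [3, 4]: a few early mistakes outweigh every later signal. Restricting who observes whom can prevent herding. Lu, Chong, Lu and Gao [13] studied when a given network can be *ordered* so that the expected fraction of correct agents tends to one, which they call asymptotic truth learning. For Bayesian agents they found such orderings on grids, preferential attachment graphs and a wide range of Erdős–Rényi graphs.

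Those proofs use the fact that a Bayesian agent is at least as accurate as anyone it observes. Majority voters lack this property. The one positive theorem about them in [13] concerns the butterfly network, although all the simulations there use majority rule. The authors leave the characterization of sparse graphs under this rule open.

A majority voter with fewer than two earlier neighbors errs with constant probability. We determine how far this simple obstruction is from being the only one.

### 1.1 Our Contribution

The lower bounds (i) and (iii) hold for every $q$. Result (ii) assumes fair-coin ties, or private-signal ties with $q>2/3$.

**(i) Small contagious sets are necessary.** Under every ordering, the expected number of mistakes is at least a constant times the size of the smallest contagious set. Learning therefore requires average degree at least $4-o(1)$, so the degree of the butterfly cannot be lowered. Random regular graphs of fixed degree also fail.

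**(ii) They are sufficient when short cycles are rare.** On bounded-degree graphs of girth at least $C\log\log n$, an ordering succeeds exactly when all but $o(n)$ agents have at least two earlier neighbors. This gives a characterization for the uniformly sparse, tree-like families defined in Section 2. It also extends the preferential attachment theorem of [13] to majority voters, exactly when each new vertex brings at least two edges.

**(iii) The girth bound is tight.** At girth $c\log\log n$, an ordering of a bounded-degree graph can give all but $\sqrt n$ agents two earlier neighbors and still herd. Our example repeatedly doubles the probability of an extremely rare collective mistake.

**(iv) Degree four, with no condition on cycles.** Assume private-signal ties, $q>2/3$ and maximum degree four. We give a combinatorial criterion for learning that does not involve $q$. It shows that the optimal number of mistakes on the grid is $\Theta(\sqrt n)$. It also gives a planar graph of degree four with $O(\log n)$ mistakes, whereas the butterfly makes $\Omega(n/\log n)$.

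### 1.2 Related Work

The closest work is [13]. Úradník, Wang and Gao [17] prove that optimizing the ordering is NP-hard, including for majority voters with private-signal ties. Guo, Xiong and Gao [11] study Bayesian agents in random order. Wan, Xia, Li and Moscibroda [18] show that $\Theta(\log n)$ mistakes is optimal over all topologies, and attain it on random graphs of large degree. Chierichetti, Kleinberg and Panconesi [7] schedule threshold voters, including ours with private-signal ties, so that a constant fraction adopt a chosen alternative. Majority dynamics with repeated updates is studied in [10, 15]. Contagious sets in random graphs and expanders are studied in [8, 9], and our bounds in (i) use their edge-counting argument.

Several of our tools have precedents. Following a tree recursion with an expansion argument is familiar from iterative decoding [6]. Explanation graphs go back to Toom [16], and passing to a witness of intermediate size to Aizenman and Lebowitz [1]. Result (iii) uses the high-girth Cayley graphs of Margulis [14]. Result (iv) uses the dual of the biased voter model [5] and the folklore perimeter argument for bootstrap percolation.

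## 2 Models and Problem Definition

Let $G=(V,E)$ be an undirected graph on $n$ agents, and let $\theta\in\{0,1\}$ be the ground truth. Given $\theta$, the signals are independent and each is correct with probability $q\in(1/2,1)$. Put $p=1-q$ and $\beta=q-p$.

Given an ordering $\sigma$, the *parents* of $v$ are its earlier neighbors, and $d(v)$ is their number. Edges are directed from parent to child. Agent $v$ takes the majority of its signal and its parents' actions. We consider two ways to break a tie.

- *Coin rule:* toss a fair coin. We set $t=1/2$.
- *Signal rule:* follow the private signal, as in [17]. We set $t=1$.

In both cases $v$ is wrong exactly when at least $K_v$ of its parents are wrong, where the thresholds $K_v$ are independent and

$$
\begin{array}{lll}
d(v)=2h: & K_v=h,\ h+1 & \text{with probabilities } p,\ q;\\
d(v)=2h+1: & K_v=h,\ h+1,\ h+2 & \text{with probabilities } tp,\ 1-t,\ tq.
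\end{array}\tag{1}
$$

The model is *admissible* if $3tp<1$. This means the coin rule with any $q$, or the signal rule with $q>2/3$. All constants may depend on $q$ and the tie rule.

Let $\mathrm{err}(v)$ be the probability that $v$ is wrong. Put $M_\sigma(G)=\sum_v\mathrm{err}(v)$ and $M(G)=\min_\sigma M_\sigma(G)$. A family achieves *asymptotic truth learning* if $M(G)=o(n)$. For random graphs we require $\mathbb E M(G)=o(n)$, as in [13].

An agent with at most one parent is a *seed*. By (1), a seed has $K_v=0$ with probability at least $tp$. Every other agent has $1\le K_v\le d(v)$, so it follows unanimous parents.

A vertex set is *contagious* if activating it, and then repeatedly activating vertices with at least two active neighbors, activates all of $G$. Let $m(G)$ be the least size of such a set. It equals the least number of seeds in an ordering. Indeed, the seeds of any ordering are contagious, and conversely we can list a contagious set first and the other vertices in order of activation.

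We use two conditions on a family of graphs.

- It is *uniformly sparse* if for every $\varepsilon>0$ there is $D$ such that $\sum_{v:\deg v>D}\deg v\le\varepsilon n$ for all its large members.
- It is *tree-like* if, for every constant $C$, deleting $o(n)$ vertices can destroy all cycles shorter than $C\log\log n$.

## 3 Challenges of Truth Learning under Majority Rule

This section allows every $q\in(1/2,1)$ and both tie rules.

### 3.1 Too many seeds

**Proposition 1.** *Every graph satisfies $M(G)\ge tp\,m(G)$. If $k\le n$ and every set of $k$ vertices spans at most $e$ edges, then $m(G)\ge k-e/2$.*

*Proof.* Each seed is wrong with probability at least $tp$. If $s$ of the first $k$ agents are seeds, those $k$ agents span at least $2(k-s)$ edges. ∎

Taking $k=n$, average degree at most $4-\eta$ forces $M(G)\ge tp\eta n/4$. The same count gives $M(G)=\Omega(\sqrt n)$ for the square grid and $M(G)=\Omega(n/\log n)$ for the butterfly.

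For fixed $d\ge3$ there is $\alpha>0$ such that, with high probability, every set of $k\le\alpha n$ vertices in a random $d$-regular graph spans at most $3k/2$ edges [12, Theorem 4.16]. These graphs therefore make $\Omega(n)$ mistakes under every ordering.

### 3.2 Herding with few seeds

A small contagious set is not sufficient by itself.

**Proposition 2.** *Join distinct $i,j\in\{1,\dots,n\}$ when $|i-j|\le2$. This graph has $m(G)=2$ and $M(G)=\Omega(n)$.*

*Proof.* The natural ordering has two seeds. Now take any ordering, with $s$ seeds. At least $n-3s$ agents $v$ satisfy $|v-u|\ge2$ for every seed $u$. For such a $v$, let $I$ be the interval between the nearest seeds on its two sides, using $1$ or $n$ if a side has none. Each non-seed in $I$ has at most one neighbor outside $I$.

With probability at least $(tp)^4$, the first two and last two members of $I$ draw their lowest thresholds. Induction along the ordering then shows that all of $I$ is wrong. Hence $M_\sigma(G)\ge\max\{tps,(tp)^4(n-3s)\}$. ∎

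One might expect this difficulty to disappear as soon as the girth tends to infinity. For a given ordering, it does not.

**Theorem 1.** *For every $q\in(1/2,1)$ there are $\Delta$ and $c>0$ such that the following holds for infinitely many $n$. Some $n$-vertex graph of maximum degree at most $\Delta$ and girth at least $c\log\log n$ has an ordering with at most $\sqrt n$ seeds under which, with probability at least $p/2$, at least $n-\sqrt n$ agents are wrong.*

The construction starts with layers of $w$ seeds, each entirely wrong with probability $p^w$. A gadget combines several layers with one extra seed. When that seed is wrong, any entirely wrong input layer has a good chance of taking over the output. This doubles the probability of an entirely wrong layer, and we repeat it $O(w)$ times. The girth is $\Omega(\log w)$ and the size is $\exp(O(w^3))$. The proof is in Appendix A.

## 4 Enabling Truth Learning under Majority Rule

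Let $R(v)$ be the length of a shortest directed path from a seed to $v$.

**Theorem 2.** *In an admissible model there is $\mu<1$, and for every $\Delta$ there is $C$, such that the following holds for all large $n$. Suppose $G$ has at most $n$ vertices and girth at least $C\log\log n$, and every agent has at most $\Delta$ parents. Then every agent satisfies*

$$\mathrm{err}(v)\le \mu^{R(v)}+\frac1{\log n}.$$

If the degrees are bounded and there are $o(n)$ seeds, only $o(n)$ agents lie within any fixed distance of a seed. So at this girth every ordering with $o(n)$ seeds learns. Theorem 1 shows that the girth cannot be reduced by more than a constant factor.

**Theorem 3.** *In an admissible model, a uniformly sparse, tree-like family achieves asymptotic truth learning if and only if $m(G)=o(n)$.*

*Proof of Theorem 2.* We reveal mistakes in stages. Set $X_v^0=0$, and let $X_v^{j+1}=1$ exactly when at least $K_v$ parents $u$ have $X_u^j=1$. These indicators are nondecreasing in $j$. Induction along the ordering shows that they eventually indicate the actual mistakes.

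Let $\tau(v)$ be the first $j$ with $X_v^j=1$, or $\infty$ if $v$ is correct. We bound mistakes with small $\tau$ using independence, and those with large $\tau$ by counting their possible causes.

**Early mistakes.** The *bias* of an action is one minus twice its error probability. Let $F_d(b_1,\dots,b_d)$ be the bias of an agent whose $d$ parents are independent with biases $b_i$. This function is multilinear and nondecreasing. Its derivative $\partial_iF_d$ is the probability that exactly $K_v-1$ of the other parents are wrong. The following lemma is proved in Appendix B.

**Lemma 1.** *Assume the model is admissible.*

*(a) For every $\Delta$ there is $\lambda\in(0,1)$ such that, for $d\le\Delta$ and $b\in[\beta,1]^d$,*

$$\sum_i b_i\,\partial_iF_d(b)\le\lambda F_d(b),\qquad F_d(sb)\ge s^\lambda F_d(b)\quad(\beta\le s\le1).$$

*(b) There is $\mu<1$, independent of $d$, with the following property. If the parents are independent and each errs with probability at most $x\le p$, then the agent errs with probability at most $\mu x$ when $d\ge2$, and at most $p$ when $d\le1$.*

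Write $b_v^j=1-2\Pr(X_v^j=1)$. The variable $X_u^j$ depends only on the thresholds of $u$ and its ancestors within $j-1$ steps. If the girth exceeds $2j$, these sets are disjoint for different parents of $v$, so

$$b_v^{j+1}=F_{d(v)}\big(b_u^j:u\text{ a parent of }v\big).$$

In this range, induction using Lemma 1(b) gives

$$\Pr(\tau(v)\le j+1)\le p\mu^{R(v)}.\tag{2}$$

In particular, all these biases lie in $[\beta,1]$. Starting from $b_v^1\ge\beta b_v^0$, induction using Lemma 1(a) gives $b_v^{j+1}\ge\beta^{\lambda^j}b_v^j$. Therefore

$$\Pr(\tau(v)=j+1)\le\lambda^j\log(1/\beta).\tag{3}$$

**Late mistakes.** Fix a constant $r\ge1$, chosen below. Call $u$ *early* if $\tau(u)\le r$, and *late* if $r<\tau(u)<\infty$.

A late agent $u$ has $K_u\ge1$. List its parents by increasing $\tau$, breaking ties by $\sigma$. The parent in position $K_u$ has value $\tau(u)-1$. Let $A(u)$ consist of the late parents in positions $K_u-1$ and $K_u$. The following event $\mathcal E(u,A(u))$ then occurs:

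- $\mathcal E(u,\emptyset)$ is the event $\tau(u)=r+1$.
- $\mathcal E(u,\{w\})$ is the event that exactly $K_u-1$ parents other than $w$ are early.
- $\mathcal E(u,A)$ is the sure event when $|A|=2$.

Draw arrows from $u$ to the members of $A(u)$. The *explanation* of a late agent $v$ consists of all agents and arrows reachable from $v$. Its *size* is its number of agents, which is at least $\tau(v)-r$.

**Lemma 2.** *There are $r$, $C_0$ and $\rho<1$, depending only on $\Delta$ and the model, such that the following holds for every $k\ge1$. If the girth is at least $C_0\log(2k)$, then each agent is late with an explanation of size $k$ with probability at most $\rho^k$.*

*Proof.* Set

$$\omega=\frac{(1-\lambda)\beta}{6},\qquad a=\frac{\omega}{4\Delta^2},\qquad \zeta=\frac{\omega a}{4\Delta},\qquad y=\frac2{1+\lambda}.$$

Choose $r$ with $\lambda^r\log(1/\beta)\le\omega a$, and define $\delta>0$ by $\zeta^{-\delta}=\sqrt y$. We take $C_0$ large enough that the girth exceeds $2r$. Write $\pi(u,A)=\Pr\mathcal E(u,A)$ and $b_u=b_u^r$. By (3) and Lemma 1(a),

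$$\pi(u,\emptyset)\le\omega a,\qquad \sum_{w}\pi(u,\{w\})\,b_w\le\lambda b_u^{r+1}\le\lambda b_u.\tag{4}$$

A *diagram* rooted at $v$ is a set $T$ of agents, each with arrows to at most two of its parents in $T$, such that all of $T$ is reachable from $v$. Fix a diagram with $k$ agents and $k-1+x$ arrows. Call $u\in T$ *crowded* if $G$ has an undirected path of length at most $2r$ from $u$ to another member of $T$ whose first edge is not an arrow. Let $z$ be the number of crowded agents.

*The events at uncrowded agents are independent.* The event $\mathcal E(u,A(u))$ depends only on thresholds in a block. This block consists of $u$ and the ancestors reached from $u$ in at most $r$ steps, with the first step not an arrow.

Suppose the blocks of $u\ne u'$ share a vertex, reached by such paths $P$ and $P'$ (possibly of length zero). If $u$ lies on $P'$, then $u'$ is crowded. Otherwise, follow $P$ until it first meets $P'$, and then follow $P'$ back to $u'$. This path shows that $u$ is crowded. Thus uncrowded agents have disjoint blocks.

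*We have $x+z\le\delta k$.* For each crowded agent choose a witnessing path, stopped at its first return to $T$. Let $H$ be the union of the diagram and these paths. It is connected and has $N\le2rk$ vertices. No added edge is an arrow. Each added vertex meets at least two added edges, and each crowded agent meets at least one. Hence

$$|E(H)|-N+1\ge x+z/2.$$

A graph of average degree $\bar d\ge2$ and girth at least $g$ has at least $(\bar d-1)^{\lfloor(g-1)/2\rfloor}$ vertices [2]. Put $\delta'=\delta/(8r)$. For large $C_0$, this bound gives $|E(H)|\le(1+\delta')N$, and the girth is also at least $1/\delta'$.

If $H$ is a tree, then $x=z=0$. Otherwise $H$ contains a cycle, so $1\le\delta'N$. Then $x+z\le4\delta'N\le\delta k$.

*Summing over diagrams.* Define, recursively along the ordering,

$$Z(u)=y\sum_{A}\big(\pi(u,A)+\zeta\big)\prod_{w\in A}\big(Z(w)+\zeta\big),$$

where $A$ ranges over sets of at most two parents of $u$. We claim that $Z(u)\le ab_u$. If this holds for the parents, then (4) and $\zeta\le a\le1$ give

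$$\frac{Z(u)}y\le\lambda ab_u+\omega a+4\Delta\zeta+4\Delta^2a^2=\lambda ab_u+3\omega a\le\frac{1+\lambda}2\,ab_u,$$

which proves the claim.

For each diagram rooted at $v$, choose a spanning tree of arrows directed away from $v$. This selects a term in the full expansion of $Z(v)$, as follows. At agent $u$ select the set $A(u)$, and take the factor $\zeta$ if $u$ is crowded and $\pi(u,A(u))$ otherwise. Expand $Z(w)$ along tree arrows, and take $\zeta$ along the other arrows. The resulting term is

$$y^k\zeta^{x+z}\prod_{u\text{ uncrowded}}\pi(u,A(u)).$$

Different diagrams select different terms. The last product bounds the probability that the diagram is the explanation of $v$. Summing over diagrams of size $k$ therefore gives probability at most $y^{-k}\zeta^{-\delta k}Z(v)\le y^{-k/2}$. Take $\rho=y^{-1/2}$. ∎

To finish the theorem, put $k_0=\lceil2\log n/\log(1/\rho)\rceil$ and $g=\lceil C\log\log n\rceil$. For large $C$, Lemma 2 applies to all $k\le2k_0$.

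If some explanation has size at least $k_0$, consider the earliest agent with such an explanation. That agent has at most two arrows, so its explanation has size at most $2k_0-1$. A union bound shows that this happens with probability at most $n\rho^{k_0}/(1-\rho)=O(1/n)$.

Put $j=\lfloor g/2\rfloor$. If $j<\tau(v)<\infty$, the explanation of $v$ has size greater than $j-r$. Together with (2), this gives

$$\mathrm{err}(v)\le p\mu^{R(v)}+\frac{\rho^{j-r}}{1-\rho}+O(1/n).$$

For large $C$ and $n$, the last two terms sum to at most $1/\log n$. ∎

*Proof of Theorem 3.* Necessity is Proposition 1. For sufficiency, fix $\varepsilon>0$ and choose $R$ with $\mu^R\le\varepsilon$. This choice does not depend on a degree bound.

A set $U$ has at most $D|U|+\sum_{\deg v>D}\deg v$ neighbors. Iterating this bound and using uniform sparsity, we find $\delta>0$ such that, for large $n$, any set of at most $\delta n$ vertices has at most $\varepsilon n$ vertices within distance $R+1$.

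Choose $\Delta$ so that at most $\delta n/2$ vertices have larger degree, and take $C$ from Theorem 2. Let $U$ consist of those vertices and $o(n)$ further vertices meeting all cycles shorter than $C\log\log n$.

Take an ordering whose seed set $S$ has size $m(G)$, and move $U$ to the end. The other agents now act as they would in $G-U$. Each seed there belongs to $S$ or has a neighbor in $U$. Since $|S\cup U|\le\delta n$ for large $n$, Theorem 2 bounds the error of all but $\varepsilon n$ agents by $\varepsilon+o(1)$. Thus $M(G)\le(2\varepsilon+o(1))n$. ∎

### 4.1 Preferential Attachment Graph

The model of [13] starts from a clique on $k+1$ vertices. Each new vertex makes $k$ choices among the existing vertices, with probabilities proportional to degree. We take the choices to be independent. Repeated choices count toward degrees during growth and give one edge in the final network.

**Theorem 4.** *In an admissible model, preferential attachment graphs with fixed $k$ achieve asymptotic truth learning if and only if $k\ge2$.*

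The proof, in Appendix B, checks the hypotheses of Theorem 3.

### 4.2 Graphs of Degree Four

Four is the least maximum degree allowed by Proposition 1. At this degree we can dispense with any condition on cycles. Under the signal rule, let $\kappa(v)$ be the least size of a set of agents such that $v$ is wrong when exactly those agents receive wrong signals. It depends only on the graph and the ordering.

**Theorem 5.** *Assume the signal rule and $q>2/3$. There are $C,c>0$ such that, in every graph of maximum degree at most four, under every ordering,*

$$p^{\kappa(v)}\le\mathrm{err}(v)\le Ce^{-c\kappa(v)}.$$

*Consequently, a family of such graphs achieves asymptotic truth learning if and only if it has orderings in which, for every fixed $k$, only $o(n)$ agents have $\kappa(v)\le k$.*

The proof is in Appendix B. Neither the constant $2/3$ nor the degree four can be improved in the upper bound.

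For $q<2/3$, order a complete ternary tree of height $h$ from the leaves up. Its root has $\kappa=h+1$. The errors at successive levels follow the increasing map $x\mapsto p(1-(1-x)^3)+qx^3$. Its slope at zero is $3p>1$, so the errors stay bounded away from zero. The same tree shows that $2/3$ cannot be lowered in Theorem 2.

For degree five, start with the graph of Proposition 2 in its natural order. Add $2^h$ paths of length $h^2$. Each path starts at a seed, and each later path agent also observes its own distinct agent of the first graph. Make the ends of the paths the leaves of a complete binary tree, ordered from the leaves up. A wrong leaf needs a wrong signal on its own path, so the root has $\kappa\ge h+1$. Yet the root is wrong whenever the first two agents are wrong and every path has a wrong signal. This has probability at least $p^2(1-2^hq^{h^2})$, which tends to $p^2$.

### 4.3 Grid Graph

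**Corollary 1.** *Assume the signal rule and $q>2/3$. The square grid has $M(G)=\Theta(\sqrt n)$. There are planar graphs of maximum degree four with $M(G)=O(\log n)$.*

*Proof.* Order the $k\times k$ grid row by row. If $(i,j)$ is wrong, a directed path of wrong agents leads to it from the first row or first column. This path meets $i$ rows or $j$ columns. The first wrong agent in any row or column is a seed or has a correct parent, so its signal is wrong. Hence $\kappa(i,j)\ge\min(i,j)$, and Theorem 5 gives $O(k)$ mistakes. Proposition 1 gives the lower bound.

For the second claim, take $k=\lceil C'\log n\rceil$. Append agents until there are $n$, joining each to the two agents immediately before it. The graph is planar and has maximum degree four. All appended agents are correct if the last two grid agents are. For large $C'$, this fails with probability $O(1/n)$. ∎

The second bound is optimal among all graphs, as is known from [18]. In our notation, an ordering with $s$ seeds makes at least $\max\{ps,np^s\}=\Omega(\log n)$ mistakes.

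## 5 Conclusions

In an admissible model on uniformly sparse, tree-like graphs, ordering majority voters to learn amounts to finding a contagious set of size $o(n)$. For bounded degree, girth of order $\log\log n$ is exactly what guarantees that every ordering with few seeds works.

Theorem 1 exhibits a bad ordering and does not exclude a different, good ordering of the same graph. We do not know whether girth tending to infinity would suffice in Theorem 3. We also leave open the signal rule with $q\le2/3$.

## Appendix A. Proofs in Section 3

*Proof of Theorem 1.* Choose an integer $D\ge3$ with $1-3p/4\le4^{-1/D}$. Put $k=\lceil8/p\rceil$ and $N=2D-3$.

**Layers.** The integer matrices

$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

freely generate a free group. So do $g_0=B^N$ and $g_i=B^{i-1}AB^{1-i}$ for $1\le i\le N$, which form a Schreier basis of a subgroup of index $N$. Reduce them modulo a large prime $\ell$. Let $\Gamma=\mathrm{SL}_2(\mathbb F_\ell)$ and $w=|\Gamma|<\ell^3$.

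A nonempty reduced word of length $j$ in the $g_i$ is a nonidentity integer matrix with entries of size $e^{O(j)}$. It can therefore equal the identity in $\Gamma$ only if $j=\Omega(\log\ell)$. This is the argument of [14].

The powers of $g_0$ and $g_1$ give all lower and upper unitriangular matrices, so these two elements generate $\Gamma$. The directed Cayley graph of $g_0,\dots,g_{D-1}$ is thus strongly connected. It is aperiodic, since a period greater than one would give a nontrivial cyclic quotient of the perfect group $\Gamma$. By Wielandt's bound $(w-1)^2+1$ on the exponent of a primitive matrix [19], any vertex reaches any other by a walk of length exactly $w^2$.

A *layer* is a copy of $\Gamma$. A *matching with label $i$* joins each $h$ in one layer to $hg_i$ in a later layer. We add layers in two ways.

- A *plain* layer receives matchings $0,1$ from a preceding layer.
- A *driven* layer receives matchings $0,\dots,D-1$ from a preceding layer, and matchings $D,\dots,2D-3$ from a *side* layer.

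In both cases, if the preceding layer is entirely wrong, so is the new layer. Suppose instead that the side layer of a driven layer is entirely wrong. By (1), an agent with $a$ wrong parents in the preceding layer is then correct if $a=0$, follows its signal if $a=1$, and is wrong if $a\ge2$. All numbers of parents are even, so ties never occur.

**One mistake can fill a layer.** Put $L=w^2\lceil2p^{-w^3}\rceil$. Consider $L$ successive driven layers whose side layers are entirely wrong, following a layer with exactly one wrong agent. We claim that the last layer is entirely wrong with probability at least $1/2$.

Let $W_j$ count the wrong agents in layer $j$. By the choice of $D$, an agent with $a$ wrong parents in the preceding layer satisfies

$$\mathbb E\,4^{-\mathbf 1\{\text{wrong}\}}\le4^{-a/D}.$$

Given layer $j$, the agents of layer $j+1$ are independent, and their values of $a$ sum to $DW_j$. Thus $4^{-W_j}$ is a supermartingale, and $\Pr(W_L=0)\le1/4$.

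Both $0$ and $w$ are absorbing values of $W_j$. If $W_j>0$ and all signals in the next $w^2$ layers are wrong, then $W_{j+w^2}=w$. Therefore

$$\Pr(0<W_L<w)\le(1-p^{w^3})^{L/w^2}\le e^{-2}<1/4.$$

This proves the claim.

**Amplification.** We build networks $H_s$, each with an output layer. Let $H_0$ be one layer with no edges. To build $H_{s+1}$, take $k$ disjoint copies of $H_s$ and add $k$ *phases*. Phase $i$ has the following layers.

- The side layer $S_{i,1}$ is the output of the $i$th copy. It is followed by plain layers $S_{i,2},\dots,S_{i,L}$.
- The layer $Y_{i,0}$ is a plain layer following $Y_{i-1,L}$. For $i=1$ it has no parents.
- For $1\le j\le L$, the driven layer $Y_{i,j}$ follows $Y_{i,j-1}$ and has side layer $S_{i,j}$.

The output is $Y_{k,L}$. Mark one agent in each $Y_{i,0}$, delete its incoming edges, and identify these $k$ agents into a single seed $x$. The network is acyclic, and we use any topological ordering.

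Let $\varepsilon_s$ be the probability that the output of $H_s$ is entirely wrong, so $\varepsilon_0=p^w$. Let $Q_i$ be the event that the signals in $Y_{i,1},\dots,Y_{i,L}$ would make $Y_{i,L}$ entirely wrong if the side layers were wrong and $x$ were the only wrong agent in $Y_{i,0}$. We have shown that $\Pr(Q_i)\ge1/2$.

Suppose $x$ is wrong and, for some $i$, the $i$th copy has an entirely wrong output and $Q_i$ holds. By monotonicity, $Y_{i,L}$ is entirely wrong. Since $x$ is wrong, all subsequent $Y$ layers are entirely wrong too. The signal of $x$, the $k$ copies and the events $Q_i$ are independent. Hence

$$\varepsilon_{s+1}\ge p\left(1-(1-\varepsilon_s/2)^k\right)\ge\frac p2\min\{1,k\varepsilon_s/2\}\ge\min\{p/2,\,2\varepsilon_s\}.$$

For $s=\lceil w\log_2(1/p)\rceil$ we obtain $\varepsilon_s\ge p/2$.

**Size and girth.** Since $|H_{s+1}|\le k(|H_s|+2Lw)$, this last network has $n_*=\exp(O(w^3))$ agents. Append $\lceil n_*^2/w\rceil$ plain layers to its output, and let $n$ be the total size. Then $n_*\le\sqrt n$ and $\log\log n=O(\log\ell)$. No appended agent is a seed, and with probability at least $p/2$ all of them are wrong. Every degree is at most $kD$.

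Consider the graph before any marked agents are identified. At each vertex, the incoming edges have distinct labels, and so do the outgoing edges. Every cycle therefore spells a nonempty reduced word equal to the identity in $\Gamma$, and has length $\Omega(\log\ell)$.

In that graph, contracting each $Y_{i,0}$, each $Y_{i,j}\cup S_{i,j}$ and each appended layer to a node gives a tree, once loops and repeated edges are discarded. The route between two marked layers in this tree traverses a whole phase. So distinct marked agents are at distance at least $L$. Any cycle created by the identifications contains a path between two distinct marked agents, and has length at least $L$. The final girth is therefore $\Omega(\log\ell)=\Omega(\log\log n)$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 1

**(a)** We prove the derivative bound on the larger cube $[\beta^2,1]^d$. Generate parent $i$ by *pinning* it to the correct action with probability $b_i$, and otherwise letting it toss a fair coin. Let $J$ count the pinned parents, and let $\Phi(j)$ be the agent's bias given $J=j$. Put $D_j=\Phi(j)-\Phi(j-1)$ and $D_0=0$. Then

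$$F_d(b)-\sum_i b_i\,\partial_iF_d(b)=\mathbb E\,[\Phi(J)-JD_J].\tag{5}$$

We have $\Phi(0)\ge0$, because this bias would be zero with a fair private signal and is nondecreasing in $q$.

Write $f(N,k)=\binom Nk2^{-N}$. Then $D_j=\mathbb E f(d-j,K_v-1)$ for $j\ge1$. For $N\ge1$ we have $f(N-1,k)=f(N,k)\cdot2(N-k)/N$, which is at most $f(N,k)$ when $N\le2k$.

We claim that $D_1\ge D_2\ge\dots\ge D_d$, except possibly for the last inequality when $d=3$.

If $d=2h\ge2$, then $D_j=pf(2h-j,h-1)+qf(2h-j,h)$. Here $D_2/D_1=(2h-2q)/(2h-1)\le1$, and both summands are nonincreasing from $j=2$ on.

If $d=2h+1\ge3$, then $D_j=(1-t)f(d-j,h)+tE_j$, where

$$E_j=pf(d-j,h-1)+qf(d-j,h+1).$$

The term $f(d-j,h)$ is nonincreasing for $j\ge1$, and $E_j$ is nonincreasing from $j=3$ on. For the two remaining steps,

$$\frac{E_2}{E_1}=1-\frac\beta h,\qquad \frac{E_3-E_2}{E_1}=\frac{p(h+1)-3q(h-1)}{h(2h-1)}.$$

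The first ratio is less than one, and the second is negative for $h\ge2$. This proves the claim.

It follows that $\Phi(j)-jD_j\ge0$ for all $j<d$. For $j=d$, equation (1) gives:

| $d$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| $\Phi(d)-dD_d$ | $\beta$ | $t\beta$ | $\beta$ | $1-3tp$ | $1$ |

All entries are at least $\gamma=\min\{t\beta,1-3tp\}>0$. Since $\Pr(J=d)\ge\beta^{2\Delta}$, the quantity in (5) is at least $\gamma\beta^{2\Delta}$. Thus $0<F_d\le1$, and the derivative bound holds with $\lambda=1-\gamma\beta^{2\Delta}$.

This bound says that $\log F_d(sb)$ has derivative at most $\lambda$ with respect to $\log s$. Integrating gives the second inequality.

**(b)** For $d=0$ the error is $p$, and for $d=1$ it is at most $tp+(1-t)x\le p$.

For large $d$, Chebyshev's inequality bounds the error by

$$\Pr\left(\mathrm{Bin}(d,x)\ge\frac{d-1}2\right)\le\frac{4dx}{(\beta d-1)^2}.$$

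This is at most $x/2$ once $d$ exceeds some $d_0=d_0(q)$.

For $2\le d\le d_0$, take $\lambda$ from (a) with $\Delta=d_0$, and put $s=1-2x$. Since $F_d(1,\dots,1)=1$, the error is at most $(1-s^\lambda)/2$. By concavity of $s^\lambda$, this is at most $x(1-\beta^\lambda)/(1-\beta)$. The coefficient of $x$ is less than one. ∎

### B.2 Proof of Theorem 4

For $k=1$ the graph is a tree, and Proposition 1 excludes learning. Let $k\ge2$. When there are $s$ vertices, the total degree is $k(2s-k-1)\ge ks$.

**Degrees.** At that time, a vertex of degree $d$ gains a binomial number $\xi$ of edges with mean $d/(2s-k-1)$. Using $\mathbb E\xi^2\le\mathbb E\xi+(\mathbb E\xi)^2$, we get

$$\mathbb E\,(d+\xi)(d+\xi+1)\le d(d+1)\left(1+\frac1{2s-k-1}\right)^2.$$

So the $i$th vertex has expected squared degree $O(s/i)$ at time $s$. By Jensen's inequality, $\mathbb E\sum_v(\deg v)^{3/2}=O(n)$.

**Seeds.** The first two choices of vertex $s+1$ coincide with probability $O(s^{-2}\sum_{i\le s}s/i)=O(\log s/s)$. The arrival order therefore has $O(\log^2n)$ seeds in expectation. In particular, $m(G)\le\sqrt n$ with high probability.

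**Cycles.** Delete the first $n/\log n$ vertices and all vertices of degree greater than $\log n$. A surviving cycle of length $j$ is specified by its vertices and by one choice producing each edge, in at most $(nk)^j$ ways. Given the past, each specified choice hits its target, while that target has degree at most $\log n$, with probability at most $\log^2n/(kn)$.

The expected number of surviving cycles of length $j$ is thus at most $(\log n)^{2j}$. The sum over $j\le(\log\log n)^2$ is $n^{o(1)}$. With high probability, deleting at most $(2k+2)n/\log n$ vertices in total destroys all cycles of these lengths.

For fixed $B$, consider the graphs that have these seed and cycle properties and satisfy $\sum_v(\deg v)^{3/2}\le Bn$. They form a uniformly sparse, tree-like family with $m(G)=o(n)$. The random graph belongs to it with probability at least $1-O(1/B)-o(1)$. Apply Theorem 3 and let $B\to\infty$. ∎

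### B.3 Proof of Theorem 5

The lower bound follows from monotonicity. The characterization follows by averaging the two bounds over the agents. It remains to prove the upper bound.

An agent with four parents has no children. We delete these agents for now and treat them at the end. Under the signal rule a seed ignores its parent, so we also delete edges entering seeds. A remaining non-seed has $d\in\{2,3\}$ parents and at most $4-d$ children. It follows unanimous parents and otherwise follows its signal.

**Making seed errors rare.** Consider an auxiliary process. Each non-seed independently selects a set of parents: each singleton with probability $p$, and the full set with probability $1-dp>0$. It is wrong exactly when all selected parents are wrong. With $j$ wrong parents, its error probability is

$$a_j=jp\quad(j<d),\qquad a_d=1.$$

These numbers are nondecreasing in $j$ and are at least the original error probabilities. The auxiliary process therefore dominates the original one.

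Let $N$ count the seeds reached from $v$ by following selected parents. If seeds err independently with probability $z$, the auxiliary error of $v$ is $\mathbb Ez^N$. For $0<z<p$, Jensen's inequality gives

$$\mathrm{err}(v)\le\mathbb Ep^N\le(\mathbb Ez^N)^{\log p/\log z}.\tag{6}$$

We will show that $\mathbb Ez^N\le y^{-\kappa(v)}$ for constants $z\in(0,p)$ and $y>1$.

**Cluster weights.** For a set $U$ among the first $i$ agents, let $w_i(U)$ be the product of one factor for each of those $i$ agents:

- A seed contributes $z$ if it is in $U$, and $1$ otherwise.
- A non-seed with $j$ parents in $U$ contributes $a_j$ if it is in $U$, and $1-a_j$ otherwise.

Call a nonempty connected set a *cluster*. The probability that a cluster $U$ is a component of the wrong agents at time $i$ is at most $w_i(U)$. To see this, expose the agents in order. Each member of $U$ must be wrong with no wrong parent outside $U$, and each child of $U$ outside $U$ must be correct. The corresponding factors bound the conditional probabilities of these requirements.

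Since $a_{j+j'}\ge a_j+a_{j'}$, we also have $w_i(U\cup U')\le w_i(U)w_i(U')$ for disjoint, nonadjacent sets.

Let $c(U)$ count the members of $U$ that are seeds or have a parent outside $U$. In a cluster of positive weight, every non-seed has a parent in the cluster. Giving wrong signals to the $c(U)$ counted members then makes the whole cluster wrong in the original model. So $c(U)\ge\kappa(v)$ for every $v$ in such a cluster.

Let $e_i(U)$ count the edges from $U$ to agents after time $i$. Put $\nu=3/2$ and

$$\psi_i(U)=w_i(U)\,y^{c(U)}\nu^{e_i(U)}.$$

We choose $y>1$, $\zeta\in(0,1)$ and $z$ so that, for every $i$ and every agent $x$ among the first $i$,

$$\sum_{\text{clusters }U\ni x}\psi_i(U)\le\zeta.\tag{7}$$

Applying (7) to $v$ gives $\mathbb Ez^N\le y^{-\kappa(v)}$, as required.

**Proof of (7).** We use induction on $i$. Let $u$ be the next agent. If $u$ is a seed, the old terms do not change. The only new cluster is $\{u\}$, whose value is at most $zy\nu^4$. We set $z=\zeta/(y\nu^4)$.

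Otherwise, let $U$ be an old cluster containing $j$ of the $d$ parents of $u$. Its *successors* are $U$ itself and the new clusters that have $U$ as a component after $u$ is removed. We show that:

- all successors together have value at most $\psi_i(U)$;
- those containing $u$ have value at most $(j/d)\psi_i(U)$.

For $j=0$ nothing changes. For $j=d$, the only successor of positive weight is $U\cup\{u\}$. The count $c$ is unchanged and $e$ does not increase, so both bounds hold.

For $0<j<d$, the value is multiplied by at most the following factors.

| $(d,j)$ | successor $U\cup\{u\}$ | successor $U$ |
|---|---|---|
| $(2,1)$ | $py\nu$ | $q/\nu$ |
| $(3,1)$ | $py$ | $q/\nu$ |
| $(3,2)$ | $2py/\nu$ | $(1-2p)/\nu^2$ |

At $y=1$, because $p<1/3$, each row sums to less than $1$ and its first factor is less than $j/d$. Fix $y>1$ and $\gamma>0$ so that these quantities are at most $1-\gamma$ and $(1-\gamma)j/d$, respectively.

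Every other successor merges $U$ with one or two other clusters containing parents of $u$. A merger uses at least two edges into $u$, and $u$ has at most two children. Its value is therefore at most $y$ times the product of the values of its parts. By the induction hypothesis, all mergers involving $U$ contribute at most $y(3\zeta+9\zeta^2)\psi_i(U)$. Choose $\zeta$ so small that this is at most $\gamma\psi_i(U)/3$ and that $z<p$. Since $j/d\ge1/3$, both bounds follow.

The first bound preserves (7) for old agents. The second gives

$$\sum_{U\ni u}\psi_{i+1}(U)\le\frac1d\sum_{x\text{ parent of }u}\ \sum_{U\ni x}\psi_i(U)\le\zeta.$$

This proves (7). By (6), there is $c'>0$ with $\mathrm{err}(v)\le e^{-c'\kappa(v)}$ whenever $d(v)\le3$.

Finally, let $v$ have four parents. It can be wrong only if some two parents $x,x'$ are wrong. For every such pair, $\kappa(v)\le\kappa(x)+\kappa(x')+1$. A union bound over the six pairs gives $\mathrm{err}(v)\le6e^{-c'(\kappa(v)-1)/2}$. ∎
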